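\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\ov}{\overline}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}

\title{Relative Investment-Consumption Games with Habit Formation:\\ An Exact Equilibrium for Exponential Utility and a Converse Limit Theorem for Power Utility with Bounded Strategies}
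\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $n$-agent games of Liang and Zhang, in which consumption is compared with the average habit and terminal wealth with the average wealth. For independent stocks, they showed that a mean field equilibrium gives an $O(n^{-1/2})$-Nash equilibrium. For exponential utility we remove the error. For every $n\ge2$, with common noise and heterogeneous agents who share the habit rate, we find an open-loop Nash equilibrium in closed form. It is the only one with bounded portfolios and finite payoffs. For power utility we keep their model, with independent stocks and finitely many types whose frequencies converge at rate $n^{-1/2}$, and prove a converse to their theorem. Every $\epsilon$-Nash equilibrium in uniformly bounded strategies lies within $O(\sqrt\epsilon+n^{-1/2})$ of the unique mean field equilibrium, in expectation and on average over the agents. The square root is optimal. The Nash error of the mean field strategies, against all admissible deviations, is exactly of order $1/n$.
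\end{abstract}

\section{Introduction}

Investors often judge an outcome by comparing it with the outcomes of others, and this turns portfolio choice into a game. Such games were studied by \citet{ET15} and \citet{FR11}. Explicit equilibria in log-normal markets were found by \citet{LZ19} and, with consumption, by \citet{LS20}.

Under external habit formation, as in \citet{Abel90}, the standard of comparison is the past consumption of the population. The benchmark is then path dependent, and each agent's spending today affects every agent's marginal utility later. \citet{BWY24} and \citet{LZh24} treat this difficulty by the mean field method of \citet{HMC06} and \citet{LL07}.

This paper concerns the two games of \citet{LZh24}, which combine an external habit with a relative wealth concern. Their main results, Theorems 4.2 and 4.5, state that the mean field strategies form an $O(n^{-1/2})$-Nash equilibrium under exponential and power utility. The stocks are independent and there are finitely many types. Deviations must satisfy a uniform integrability condition in the exponential case and a uniform bound in the power case. The authors regard both $n$-agent games as having no closed-form solution. They leave open the case of common noise, and the uniqueness of the mean field equilibrium for power utility beyond short horizons.

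We improve both theorems.

\emph{Exponential utility} (Theorem \ref{thm:exp}). The $n$-agent game has an exact open-loop Nash equilibrium, given by elementary functions and their integrals. This holds for every $n\ge2$, with common noise, with arbitrary individual parameters apart from a common habit rate, and against all square-integrable deviations. No other equilibrium has bounded portfolios and finite payoffs. For finitely many types with convergent frequencies, the equilibrium converges to an explicit mean field equilibrium with common noise. This solves the common noise problem of \citet{LZh24} for exponential utility.

\emph{Power utility} (Theorem \ref{thm:pow}). With independent stocks and finitely many types, we characterize all approximate equilibria in uniformly bounded strategies. A profile at distance $d$ from the mean field strategies has Nash error $O(d^2+n^{-1})$. Conversely, an $\epsilon$-Nash equilibrium is at average distance $O(\sqrt\epsilon+n^{-1/2})$ from them. The first distance is taken in $L^m$ with $m>2$ and the second in $L^r$ with $r<2$, and these rates assume that the type frequencies converge at rate $n^{-1/2}$. The horizon and the competition weights are arbitrary, and strategies may depend on all stocks and on additional randomness. Along the way we prove that the mean field equilibrium is unique on every horizon and that its Nash error is exactly of order $1/n$. We do not prove that the power game has an exact equilibrium.

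Apart from \citet{LZh24}, the work closest to our first theorem is \citet[Theorem 3]{LZ19}, which treats constant equilibria without consumption. Our portfolio is theirs with time-dependent risk tolerances and competition weights. The new step is a linear combination of average wealth and average habit that reduces the game to this form. For a different model of consumption inertia with common traded risk, exact finite-group equilibria are given by \citet{CJ26}.

For power utility, \citet{BWY24} give a uniqueness theorem for a homogeneous population without a wealth benchmark. \citet{DRS24} obtain a Nash error $O(1/n)$ in an explicitly solvable game without habits. Converse limit theorems for mean field games were proved by compactness in \citet{Lacker16} and \citet{Fischer17}. Rates for exact equilibria under monotonicity conditions appear in \citet{CDLL19}, \citet{JT23} and \citet{JM25}; see also \citet{BH26}. Our proof uses no such condition. It borrows a contraction in logarithmic coordinates in the manner of \citet{Th63}, the martingale method of \citet{KLS87}, and the idea from \citet{CDLL19} of evaluating the limiting value function along the $n$-agent dynamics. The additional ingredient is a bound on the total hedging demand of the population. This bound improves as the benchmarks become less random, which gives the sharp rate.

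Section \ref{sec2} describes the games and Section \ref{sec3} solves their mean field versions. Section \ref{sec4} contains the main theorems, and Section \ref{sec5} lists what remains open. One estimate is deferred to the Appendix.

\section{Problem Formulation}\label{sec2}

Fix $T>0$ and $n\ge2$. Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry an $\mathbb F$-Brownian motion $W=(W^0,\dots,W^n)$. The filtration need not be generated by $W$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$. Agent $i$ trades a bond with zero interest and a stock with return
\[
dR^i_t=\mu_i\,dt+\sigma_i\,dW^i_t+\nu_i\,dW^0_t=:\mu_i\,dt+\Sigma_i\cdot dW_t,\qquad R^i_0=0,
\]
where $\mu_i,\sigma_i>0$ and $\nu_i\in\mathbb R$. The model of \citet{LZh24} has $\nu_i=0$. If she invests the amount $\Pi^i$ and consumes at rate $C^i$, her wealth and habit satisfy
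\[
dX^i_t=\Pi^i_t\,dR^i_t-C^i_t\,dt,\qquad dZ^i_t=\delta(C^i_t-Z^i_t)\,dt,
\]
with constant initial values $x^i_0,z^i_0$ and a common rate $\delta>0$. Let $\ov Z^n=\frac1n\sum_jZ^j$, and let $\theta_i\in(0,1]$ be her competition weight.

In the exponential case, $\beta_i>0$, $\ov X^n=\frac1n\sum_jX^j$ and
\begin{equation}\label{Jexp}
J_i=-\E\Big[\int_0^Te^{-(C^i_t-\theta_i\ov Z^n_t)/\beta_i}dt+e^{-(X^i_T-\theta_i\ov X^n_T)/\beta_i}\Big].
\end{equation}
In the power case we always take $\nu_i=0$. The controls are $\pi^i=\Pi^i/X^i$ and $c^i=C^i/X^i$. With $p_i\in(0,1)$, $q_i=\theta_ip_i$ and $\ov X^n_T=(\prod_jX^j_T)^{1/n}$, the payoff is
\begin{equation}\label{Jpow}
J_i=\frac1{p_i}\E\Big[\int_0^T(C^i_t)^{p_i}(\ov Z^n_t)^{-q_i}dt+(X^i_T)^{p_i}(\ov X^n_T)^{-q_i}\Big].
\end{equation}

\begin{definition}[Admissible controls]
All controls are $\mathbb F$-progressively measurable. The set $\cA^e$ consists of the real-valued pairs $(\Pi,C)$ with $\E\int_0^T(\Pi_t^2+C_t^2)dt<\infty$. The set $\cA^p$ consists of the pairs $(\pi,c)$ with $c\ge0$ and $\int_0^T(\pi_t^2+c_t)dt<\infty$ a.s. Its subset $\cA^p_M$ is defined by $|\pi|\le M$ and $c\le M$.
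\end{definition}

\begin{definition}[Nash error]
For a profile with finite payoffs, $\cR_i$ is the supremum of the increase in $J_i$ when agent $i$ switches to another admissible control and the other control processes are unchanged. The profile is an $\epsilon$-Nash equilibrium if $\max_i\cR_i\le\epsilon$, and a Nash equilibrium if this holds with $\epsilon=0$. In the power case, $\cR^M_i\le\cR_i$ is the same supremum over $\cA^p_M$.
\end{definition}

The type of an agent is $o=(\mu,\sigma,\nu,\beta,\theta)$ or $o=(\mu,\sigma,p,\theta)$. The following assumption is used only for statements that involve a mean field game.

\begin{assumption}\label{A}
All agents start from the same $x_0>0$ and $z_0>0$. Agent $i$ has type $o_{\alpha(i)}$ from a fixed list $o_1,\dots,o_K$, and a probability vector $F=(F_1,\dots,F_K)$ is given.
\end{assumption}

A subscript $k$ refers to a class, and subscripts $i,j$ refer to agents. We set
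\[
F^n_k=\frac1n\#\{i\le n:\alpha(i)=k\},\qquad \Delta_n=\max_k|F^n_k-F_k|,\qquad \rho_n=n^{-1/2}+\Delta_n .
\]
\citet{LZh24} assume $\Delta_n=O(n^{-1/2})$, so that $\rho_n=O(n^{-1/2})$. The symbol $\lesssim$ hides a constant that is independent of $n$, of the agent and of the controls. The constant may depend on the model parameters, on $M$ and on the exponents in the statement. Auxiliary symbols introduced for one utility are not carried over to the other.

\section{Mean Field Games}\label{sec3}

\subsection{Exponential Utility}

Let $\mathbb F^0$ be the augmented filtration of $W^0$. A representative agent of class $k$ trades a stock with the parameters of $o_k$, driven by $(W^0,W^1)$.

\begin{definition}[Mean field equilibrium]
A mean field equilibrium consists of a continuous $\mathbb F^0$-adapted process $\ov Z$, an $\mathcal F^0_T$-measurable variable $\ov X_T$ and controls $(\Pi^k,C^k)\in\cA^e$. Each control must maximize \eqref{Jexp} for its class with the fixed benchmarks $(\ov Z,\ov X_T)$, and
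\[
d\ov Z_t=\delta\Big(\sum_kF_k\E[C^k_t|\mathcal F^0_T]-\ov Z_t\Big)dt,\quad \ov Z_0=z_0,\qquad \ov X_T=\sum_kF_k\E[X^k_T|\mathcal F^0_T].
\]
\end{definition}

One set of formulas will solve both this game and the $n$-agent game. Fix $\iota\in[0,\frac12]$, the weight of a single agent in the benchmarks. Fix also a finitely supported law on types, and denote averages under it by $\av\cdot$. The mean field game corresponds to $\iota=0$ and the law $F$. The $n$-agent game corresponds to $\iota=1/n$ and the empirical law.

Put $\vartheta=\av\theta$ and define the following functions of $t\in[0,T]$:
\begin{gather*}
\tau=T+1-t,\qquad A=\int_0^{T-t}e^{-\delta(1-\vartheta)s}ds,\qquad \hat\tau=\tau-\vartheta A,\\
\chi=\frac{\tau-A}{\hat\tau},\qquad \ell=\tau(1-\chi),\qquad b=\chi-\delta\ell .
\end{gather*}
Then $\hat\tau\ge1$, $0<\chi\le1$, $\chi(T)=1$ and $\ell(T)=0$. From $\dot A=\delta(1-\vartheta)A-1$ and $1-\vartheta\chi=(1-\vartheta)\tau/\hat\tau$ we obtain
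\begin{equation}\label{odes}
\tau\dot\chi=b(1-\vartheta\chi),\qquad \dot\ell=\delta\ell-1+\vartheta b\chi,\qquad \tau\dot{\hat\tau}=-(1-\vartheta b)\hat\tau .
\end{equation}
For a type $o$, let $d_o=\nu^2+\sigma^2(1-\iota\theta\chi)$. Put $\varphi=\av{\beta\mu\nu/d}$ and $\psi=\av{\theta\nu^2/d}$. Since $\sigma>0$, we have $\psi<1$. Define
\begin{equation}\label{Pi}
\Pi_o=\frac{\tau}{d_o}\Big(\beta\mu+\theta\nu\frac{\chi\varphi}{1-\chi\psi}\Big).
\end{equation}
This is the solution of the linear system
\begin{equation}\label{lin}
d_o\Pi_o-\theta\chi\nu\av{\nu\Pi}=\tau\beta\mu .
\end{equation}
Multiplying by $\nu/d_o$ and averaging shows that the linear map on the left is invertible, with inverse bounded in $t$. Next let
\begin{align*}
v_o&=\tau^{-2}\big[(1-2\iota\theta\chi)\sigma^2\Pi_o^2+\iota\theta^2\chi^2\av{\sigma^2\Pi^2}+(\nu\Pi_o-\theta\chi\av{\nu\Pi})^2\big],\\
w_o&=1-\iota\theta e^{-\delta(1-\iota\theta)(T-t)},\\
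f_o&=\frac{\tau v_o}{2\beta}-\mu\Pi_o+\theta\chi\av{\mu\Pi}-\beta\log w_o+\theta b\av{\beta\log w}.
\end{align*}
Direct integration gives
\begin{equation}\label{w}
w_o(t)-\iota\theta\delta\int_t^Te^{-\delta(s-t)}w_o(s)\,ds=1-\iota\theta .
\end{equation}
Finally, set
\begin{equation}\label{e}
\bar r(t)=-\frac1{\hat\tau(t)}\int_t^T\frac{\hat\tau\av f}{\tau}\,ds,\qquad r_o(t)=\frac1{\tau(t)}\int_t^T(\theta b\bar r-f_o)\,ds,\qquad e_o=r_o-\beta\log w_o .
\end{equation}
By \eqref{odes}, both $\tau\bar r$ and $\tau\av r$ have derivative $\av f-\vartheta b\bar r$ and vanish at $T$. Hence $\av r=\bar r$ and
\begin{equation}\label{rode}
\tau\dot r_o=e_o-\theta b\av e+\frac{\tau v_o}{2\beta}-\mu\Pi_o+\theta\chi\av{\mu\Pi},\qquad r_o(T)=0 .
\end{equation}

The next lemma removes the path dependence of the benchmark.

\begin{lemma}\label{lem:Y}
Let $dX=dI-C\,dt$, $d\ov X=d\ov I-\ov C\,dt$ and $d\ov Z=\delta(\ov C-\ov Z)dt$, where $I$ and $\ov I$ are continuous semimartingales. Define
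\begin{gather*}
H=\chi\ov X+\ell\ov Z,\qquad Y=\frac{X-\theta H}\tau,\qquad \ov Y=\frac{\ov X-\vartheta H}\tau,\\
E=C-\theta\ov Z-Y,\qquad \ov E=\ov C-\vartheta\ov Z-\ov Y .
\end{gather*}
Then $Y_T=X_T-\theta\ov X_T$ and
\begin{equation}\label{dY}
\tau\,dY=dI-\theta\chi\,d\ov I-(E-\theta b\ov E)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Since $\ell=\tau(1-\chi)$, the definitions give
\begin{equation}\label{CE}
C=\theta\chi\ov Z+\frac{X-\theta\chi\ov X}\tau+E,\qquad \ov C=\vartheta\chi\ov Z+\frac{(1-\vartheta\chi)\ov X}\tau+\ov E .
\end{equation}
By \eqref{odes} and \eqref{CE},
\[
dH=\chi\,d\ov I+\big(\dot\chi\ov X+(\dot\ell-\delta\ell)\ov Z-b\ov C\big)dt=\chi\,d\ov I-(\ov Z+b\ov E)\,dt .
\]
Insert this into $\tau\,dY=dX-\theta\,dH+Y\,dt$.
\end{proof}

\begin{lemma}\label{lem:ver}
In Lemma \ref{lem:Y}, let $X$ be the wealth of an agent of type $o$ who uses $(\Pi_o,C)\in\cA^e$, so that $dI=\Pi_o\,dR=\Pi_o(\mu\,dt+\Sigma\cdot dW)$. Suppose that the initial values are constants, that $E=e_o$ and $\ov E=\av e$, and that $d\ov I=\av{\mu\Pi}dt+\ov\Sigma(t)\cdot dW$ with $\ov\Sigma$ deterministic. Suppose also that $\eta=(\Pi_o\Sigma-\theta\chi\ov\Sigma)/\tau$ satisfies
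\begin{equation}\label{eta}
|\eta|^2=v_o,\qquad \eta\cdot\Sigma=\beta\mu .
\end{equation}
Then her payoff $J$ with benchmarks $(\ov Z,\ov X_T)$ is finite. It is at least the payoff $J'$ of any $(\Pi',C')\in\cA^e$ with benchmarks $\ov Z+\iota(Z'-Z)$ and $\ov X_T+\iota(X'_T-X_T)$.
\end{lemma}

\begin{proof}
By \eqref{rode} and \eqref{dY}, $d(Y+r_o)=\eta\cdot dW+\frac{|\eta|^2}{2\beta}dt$. Thus $V=e^{-(Y+r_o)/\beta}$ is a square-integrable martingale with $dV=-V\eta\cdot dW/\beta$. Moreover
\[
e^{-(C-\theta\ov Z)/\beta}=w_oV,\qquad e^{-(X_T-\theta\ov X_T)/\beta}=V_T,
\]
so $J$ is finite. Write $\Delta C=C'-C$, and similarly for the other processes. Then $\Delta Z_t=\delta\int_0^te^{-\delta(t-s)}\Delta C_sds$. Concavity, Fubini's theorem, the martingale property of $V$ and \eqref{w} give
\begin{align*}
\beta(J'-J)&\le\E\Big[\int_0^Tw_oV(\Delta C-\iota\theta\Delta Z)\,dt+(1-\iota\theta)V_T\Delta X_T\Big]\\
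&=(1-\iota\theta)\E\Big[V_T\Big(\int_0^T\Delta C\,dt+\Delta X_T\Big)\Big]=(1-\iota\theta)\E\Big[V_T\int_0^T\Delta\Pi\,dR\Big].
\end{align*}
By It\^o's isometry, the last expectation equals $\E\int_0^TV\Delta\Pi\,(\mu-\eta\cdot\Sigma/\beta)\,dt=0$.
\end{proof}

\begin{proposition}\label{prop:exp}
Let Assumption \ref{A} hold, and compute the coefficients with $\iota=0$ and the law $F$. Let $(\ov X,\ov Z)$ start at $(x_0,z_0)$ and solve the linear system
\begin{gather*}
d\ov X=(\av{\mu\Pi}-\ov C)dt+\av{\nu\Pi}dW^0,\qquad d\ov Z=\delta(\ov C-\ov Z)dt,\\
\ov C=\vartheta\chi\ov Z+\frac{(1-\vartheta\chi)\ov X}\tau+\av e .
\end{gather*}
Then $\Pi^k=\Pi_{o_k}$ and $C^k=\theta_k\chi\ov Z+(X^k-\theta_k\chi\ov X)/\tau+e_{o_k}$ form a mean field equilibrium.
\end{proposition}

\begin{proof}
The wealth equations are linear with bounded deterministic coefficients, so the controls are admissible. Here $\ov\Sigma\cdot dW=\av{\nu\Pi}dW^0$, and \eqref{eta} follows from \eqref{lin} and the definition of $v_o$. Lemma \ref{lem:ver} gives optimality. The process $\widetilde X=\sum_kF_k\E[X^k|\mathcal F^0_T]$ satisfies $d(\widetilde X-\ov X)=-(\widetilde X-\ov X)dt/\tau$ and $\widetilde X_0=\ov X_0$. Hence $\widetilde X=\ov X$, and then $\sum_kF_k\E[C^k|\mathcal F^0_T]=\ov C$.
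\end{proof}

When all $\nu_k$ vanish, the benchmarks are deterministic. In that case the proposition solves explicitly the fixed point equation of \citet[Proposition 3.3]{LZh24}.

\subsection{Power Utility}

\begin{definition}[Mean field equilibrium]
A mean field equilibrium consists of a positive continuous function $\ov Z$, a constant $\ov X_T>0$ and controls $(\pi^k,c^k)\in\cA^p$. Each control must maximize \eqref{Jpow} for its class with these fixed benchmarks, and
\[
d\ov Z_t=\delta\Big(\sum_kF_k\E[c^k_tX^k_t]-\ov Z_t\Big)dt,\quad \ov Z_0=z_0,\qquad \log\ov X_T=\sum_kF_k\E\log X^k_T .
\]
\end{definition}

For each class put
\[
\lambda=\frac\mu\sigma,\quad \gamma=\frac1{1-p},\quad \kappa=\gamma q,\quad \pi^*=\frac{\gamma\lambda}\sigma,\quad a=\frac{p\gamma^2\lambda^2}2,\quad b=\gamma\lambda^2,\quad g=b-\frac{\gamma^2\lambda^2}2 .
\]
For $z>0$ and $G\in(0,\infty)^K$ define
\[
\mathsf c_k(z,G)=z^{-\kappa_k}G_k^{-\gamma_k},\qquad f_k(z,G)=(1-p_k)\big(a_k+\mathsf c_k(z,G)\big)G_k .
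\]
These functions are Lipschitz on every set where $z$ and all $G_k$ are bounded away from zero.

We use the solution of the Merton problem as stated in \citet[Lemma 3.5]{LZh24}. For fixed benchmarks, the unique optimal control of class $k$ is $(\pi^*_k,\mathsf c_k(\ov Z,G))$, where $\dot G_k=-f_k(\ov Z,G)$ and $G_k(T)=\ov X_T^{-q_k}$.

Under any control of the form $(\pi^*_k,c_k)$, the wealth of agent $i$ in class $k$ is
\begin{equation}\label{wealth}
y_k(t)\exp(g_kt+\gamma_k\lambda_kW^i_t),\qquad \dot y_k=-c_ky_k,\quad y_k(0)=x_0,
\end{equation}
and the exponential factor has mean $e^{b_kt}$. For $u=(y_1,\dots,y_K,z)$ and $c\in[0,\infty)^K$ set
\[
B(t,u,c)=\Big(-c_1y_1,\dots,-c_Ky_K,\ \delta\sum_kF_ke^{b_kt}c_ky_k-\delta z\Big),\qquad \mathsf X(u)=\prod_k(y_ke^{g_kT})^{F_k}.
\]
Mean field equilibria therefore correspond, through $\ov Z=z$ and $\ov X_T=\mathsf X(u_T)$, to the positive solutions of
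\begin{equation}\label{FB}
\dot u=B(t,u,\mathsf c(z,G)),\qquad \dot G=-f(z,G),\qquad G_k(T)=\mathsf X(u_T)^{-q_k}
\end{equation}
that start from $u_0=(x_0,\dots,x_0,z_0)$.

\begin{proposition}\label{prop:pow}
For each $(t_0,u)\in[0,T]\times(0,\infty)^{K+1}$, system \eqref{FB} has exactly one positive solution on $[t_0,T]$ with $u_{t_0}=u$. In particular, the mean field equilibrium exists and is unique. The function $\cG(t_0,u):=G(t_0)$ is of class $C^1$ and satisfies
\begin{equation}\label{PDE}
\partial_t\cG+D_u\cG\,B(t,u,\mathsf c(z,\cG))+f(z,\cG)=0,\qquad \cG_k(T,u)=\mathsf X(u)^{-q_k}.
\end{equation}
\end{proposition}

\begin{proof}
Given a positive solution, put $h_k=G_k^{\gamma_k}$. Then $\dot h_k=-a_kh_k-z^{-\kappa_k}$ and $\mathsf c_k=z^{-\kappa_k}/h_k$. It follows that $L_k=y_ke^{-a_kt}/h_k$ is constant in time. With $x=\mathsf X(u_T)$ we get
\begin{gather}
\dot z=-\delta z+\delta\sum_kF_kL_ke^{(a_k+b_k)t}z^{-\kappa_k},\label{zL}\\
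\sum_kF_k(1+\kappa_k)\log x=\sum_kF_k\big(\log L_k+(a_k+g_k)T\big),\label{xL}\\
L_k=y_k(t_0)\Big(e^{a_kT}x^{-\kappa_k}+\int_{t_0}^Te^{a_ks}z_s^{-\kappa_k}ds\Big)^{-1}.\label{LL}
\end{gather}
Conversely, let $(L,z,x)$ solve these equations with the given $z_{t_0}$. Solve the linear equation for $h_k$ with $h_k(T)=x^{-\kappa_k}$, and put $y_k=L_ke^{a_kt}h_k$. This recovers a solution of \eqref{FB}.

Every $L\in(0,\infty)^K$ determines $x$ by \eqref{xL} and $z$ by \eqref{zL}. The solution $z$ is global, because $z_t\ge z_{t_0}e^{-\delta T}$ and so $\dot z$ is bounded above. Use the coordinates $l_k=(\log L_k)/(1+\kappa_k)$, and write \eqref{LL} as $l=\Psi(l)$.

Let $|l-l'|_\infty=d$. Since $L_k\le e^{(1+\kappa_k)d}L'_k$, the function $e^dz'$ is a supersolution of the equation for $z$. Scalar comparison and symmetry give $|\log z-\log z'|\le d$. By \eqref{xL}, also $|\log x-\log x'|\le d$. Hence
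\[
|\Psi_k(l)-\Psi_k(l')|\le\frac{\kappa_k}{1+\kappa_k}\,d,
\]
so $\Psi$ is a contraction of $\mathbb R^K$. This proves existence and uniqueness.

The map $\Psi$ is $C^1$ in $(t_0,u,l)$, and $\|D_l\Psi\|<1$. By the implicit function theorem the fixed point is $C^1$ in $(t_0,u)$, and so is $\cG_k=(y_ke^{-a_kt_0}/L_k)^{1-p_k}$. Uniqueness implies $G(t)=\cG(t,u_t)$ along every solution. Differentiating at $t=t_0$ gives \eqref{PDE}.
\end{proof}

From now on $(u^*,G^*)$ is the solution from $(0,u_0)$. Its benchmarks are $(\ov Z,\ov X_T)$, and $c^*_k=\mathsf c_k(\ov Z,G^*)$.

\section{Exact and Approximate Nash Equilibria in N-agent Games}\label{sec4}

\subsection{Exponential Utility}

Here a bar denotes the arithmetic mean over the $n$ agents, and we drop the superscript $n$. The coefficients \eqref{Pi} and \eqref{e} are computed with $\iota=1/n$ and the empirical law of the types. We write $\Pi_i,e_i,\dots$ for their values at the type of agent $i$.

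\begin{theorem}\label{thm:exp}
Let $n\ge2$, and let the types and initial values be arbitrary.
\begin{enumerate}
\item[(i)] The control processes generated by
\begin{equation}\label{NE}
\Pi^{*,i}_t=\Pi_i(t),\qquad C^{*,i}_t=\theta_i\chi(t)\ov Z_t+\frac{X^i_t-\theta_i\chi(t)\ov X_t}{T+1-t}+e_i(t)
\end{equation}
form a Nash equilibrium of the game \eqref{Jexp}.
\item[(ii)] Every Nash equilibrium with finite payoffs and bounded $\Pi^1,\dots,\Pi^n$ agrees with \eqref{NE}, $dt\otimes d\mathbb P$-a.e.
\item[(iii)] Let Assumption \ref{A} hold. Let $(\Pi^{\infty,i},C^{\infty,i})$ be the control of class $\alpha(i)$ in Proposition \ref{prop:exp}, driven by $(W^0,W^i)$. Then
\[
\sup_t|\Pi^{*,i}_t-\Pi^{\infty,i}_t|\lesssim n^{-1}+\Delta_n,\qquad \Big\|\sup_t|C^{*,i}_t-C^{\infty,i}_t|\Big\|_2\lesssim\rho_n .
\]
\end{enumerate}
\end{theorem}

Part (ii) rests on the next lemma. For any admissible profile, define $Y^i$ and $E^i$ by Lemma \ref{lem:Y} with $I^i=\int\Pi^idR^i$. Then $dY^i=y^idt+\eta^i\cdot dW$, where
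\begin{equation}\label{yeta}
\tau\eta^i=\Pi^i\Sigma_i-\theta_i\chi\ov{\Pi\Sigma},\qquad \tau y^i=\mu_i\Pi^i-\theta_i\chi\ov{\mu\Pi}-E^i+\theta_ib\ov E .
\end{equation}
Since $\Sigma_i\cdot\Sigma_j=\nu_i\nu_j+\sigma_i^21_{\{i=j\}}$, we have
\begin{equation}\label{etaS}
\tau\eta^i\cdot\Sigma_i=d_i\Pi^i-\theta_i\chi\nu_i\ov{\nu\Pi}.
\end{equation}

\begin{lemma}\label{lem:foc}
Take an equilibrium as in Theorem \ref{thm:exp}(ii). Let $V^i_t=\E_t[e^{-Y^i_T/\beta_i}]$ be c\`adl\`ag, and put $\varrho^i=-\beta_i\log V^i-Y^i$. Then:
\begin{enumerate}
\item[(a)] $E^i=\varrho^i-\beta_i\log w_i$ a.e., and $V^iR^i$ is a local martingale;
\item[(b)] each $\varrho^i$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P^i=e^{-(C^i-\theta_i\ov Z)/\beta_i}$. Both $P^i$ and $V^i_T$ are integrable, because $J_i$ is finite. A bounded perturbation of $C^i$ changes the exponents in \eqref{Jexp} by bounded amounts, so we may differentiate under the expectation. The first-order condition is
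\[
P^i_t=\Big(1-\frac{\theta_i}n\Big)V^i_t+\frac{\theta_i\delta}n\,\E_t\int_t^Te^{-\delta(s-t)}P^i_s\,ds\qquad\text{a.e.}
\]
By \eqref{w}, $w_iV^i$ solves the same equation. Gronwall's inequality for $\E|P^i_t-w_i(t)V^i_t|$ gives $P^i=w_iV^i$, which is the first claim.

Now perturb $\Pi^i$ by a multiple of $1_{[0,\varsigma]}$, where $\varsigma\le T$ is a stopping time up to which $R^i$ is bounded. The exponents again change by bounded amounts, and we obtain $\E[V^i_\varsigma R^i_\varsigma]=\E[V^i_TR^i_\varsigma]=0$. Since this holds for every such $\varsigma$, the process $V^iR^i$ is a local martingale. Part (b) is proved in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
(i) Under \eqref{NE}, the wealths and $\ov Z$ solve a linear system with bounded deterministic coefficients. The controls are therefore admissible. By \eqref{CE}, $E^i=e_i$ and $\ov E=\av e$. Equations \eqref{etaS} and \eqref{lin} give $\eta^i\cdot\Sigma_i=\beta_i\mu_i$. Also
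\[
\tau^2|\eta^i|^2=(\nu_i\Pi_i-\theta_i\chi\ov{\nu\Pi})^2+\Big(1-\frac{\theta_i\chi}n\Big)^2\sigma_i^2\Pi_i^2+\frac{\theta_i^2\chi^2}{n^2}\sum_{j\ne i}\sigma_j^2\Pi_j^2=\tau^2v_i .
\]
A deviation of agent $i$ moves the benchmarks by $1/n$ times the changes in her own habit and wealth. Lemma \ref{lem:ver} with $\iota=1/n$ shows that it is not profitable.

(ii) In this part, constants $c$ may depend on $n$ and on the given equilibrium. By Lemma \ref{lem:foc}, the processes $y^i$ and $\eta^i$ are bounded. The process
\[
\Lambda^i=e^{-\varrho^i/\beta_i}=V^ie^{Y^i/\beta_i}
\]
is bounded and bounded away from zero, and $\Lambda^i_T=1$. In particular $V^i$ is locally bounded. The Kunita--Watanabe decomposition and It\^o's formula give
\begin{equation}\label{Lam}
d\Lambda^i=\Big[\frac{\Gamma^i\cdot\eta^i}{\beta_i}+\Lambda^i\Big(\frac{y^i}{\beta_i}-\frac{|\eta^i|^2}{2\beta_i^2}\Big)\Big]dt+\Gamma^i\cdot dW+dL^i,
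\end{equation}
where $L^i$ is a local martingale orthogonal to $W$.

The drift of $V^iR^i$ vanishes, which means that
\[
\eta^i\cdot\Sigma_i=\beta_i\mu_i+\beta_i\,\Gamma^i\cdot\Sigma_i/\Lambda^i .
\]
By \eqref{etaS} and the invertibility of \eqref{lin}, the vector of portfolios satisfies $|\Pi-\Pi^*|\le c|\Gamma|$.

By \eqref{rode}, the functions $\Lambda^{*,i}=e^{-r_i/\beta_i}$ solve \eqref{Lam} for the profile \eqref{NE}, with $\Gamma=0$ and $L=0$. Moreover $E^i-e_i=\varrho^i-r_i$. Hence the drift of $\widetilde\Lambda=\Lambda-\Lambda^*$ is at most $c(|\widetilde\Lambda|+|\Gamma|)$ in norm, and $\widetilde\Lambda_T=0$. Apply It\^o's formula to the bounded process $|\widetilde\Lambda|^2$, use Young's inequality and localize. This yields
\[
\E|\widetilde\Lambda_t|^2+\frac12\E\int_t^T|\Gamma_s|^2ds\le c\int_t^T\E|\widetilde\Lambda_s|^2ds .
\]
Thus $\widetilde\Lambda=0$ and $\Gamma=0$. It follows that $\Pi=\Pi^*$ and $E^i=e_i$. By \eqref{CE} the profile satisfies \eqref{NE}, and the corresponding linear system has only one solution.

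(iii) The coefficients of each class are smooth in $(t,\iota,F)$ on the product of $[0,T]$, $[0,\frac12]$ and the simplex. Their values at $(1/n,F^n)$ and $(0,F)$ therefore differ by $O(n^{-1}+\Delta_n)$, uniformly in $t$. This gives the first bound.

In both games, $Y^i$ and $\ov Y$ have deterministic initial values, drifts and volatilities. For $\ov Y$, apply \eqref{dY} with $(\ov X,\vartheta)$ in place of $(X,\theta)$. Apart from the change in coefficients, the only difference is the term $\frac1n\sum_j\sigma_j\Pi_jdW^j$ in $d\ov I$, whose volatility has norm $O(n^{-1/2})$. By Doob's inequality, the uniform distances between the two versions of $Y^i$ and of $\ov Y$ are $O(\rho_n)$ in $L^2$. The second bound follows, since in both games
\[
d\ov Z=\delta\big(\ov Y+\av e-(1-\vartheta)\ov Z\big)dt,\qquad C^i=\theta_i\ov Z+Y^i+e_i .\qedhere
\]
\end{proof}

\begin{remark}
The portfolio \eqref{Pi} is that of \citet[Theorem 3]{LZ19} with risk tolerance $\tau\beta_i$ and competition weight $\chi\theta_i$. The habit rate affects investment only through $\chi$. The factor $w_i$ accounts for the effect of an agent's consumption on her own benchmarks.
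\end{remark}

\subsection{Power Utility}

Assumption \ref{A} holds throughout this subsection. Define
\[
\underline z=z_0e^{-\delta T},\qquad x_+=x_0\exp\Big(1+\frac T2\max_k\lambda_k^2\Big),\qquad M_0=\max_k\max\big\{\pi^*_k,\ (x_+/\underline z)^{\kappa_k}\big\}.
\]
Every habit process is at least $\underline z$. Since $g_k\le\lambda_k^2/2$, we have $\ov X_T\le x_+$ and hence $G^*_k\ge x_+^{-q_k}$. Thus $(\pi^*_k,c^*_k)\in\cA^p_{M_0}$.

We measure the distance of a profile from the mean field equilibrium by
\begin{gather*}
D_i=\Big(\int_0^T\big(|\pi^i_t-\pi^*_{\alpha(i)}|^2+|c^i_t-c^*_{\alpha(i)}(t)|^2\big)dt\Big)^{1/2},\\
\cE=\sup_t|\ov Z^n_t-\ov Z_t|+|\log\ov X^n_T-\log\ov X_T| .
\end{gather*}
For a family $(U_i)_{i\le n}$ of random variables, write $\nn U_r=(\frac1n\sum_i\E|U_i|^r)^{1/r}$.

\begin{theorem}\label{thm:pow}
Consider the game \eqref{Jpow} with independent stocks under Assumption \ref{A}. Fix $M\ge M_0$, $1\le r<2<m<\infty$ and $\zeta\in(0,1)$. For every $n\ge2$ and every profile in $(\cA^p_M)^n$, the following hold.
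\begin{enumerate}
\item[(i)] For every $i$, $\ \cR_i\lesssim\|D_i\|_m^2+\nn D_m^2+\rho_n^2$.
\item[(ii)] With $\bar\epsilon=\frac1n\sum_i\cR^M_i$, we have $\ \nn D_r+\|\cE\|_r\lesssim\sqrt{\bar\epsilon}+\rho_n$.
\item[(iii)] With $\epsilon=\max_i\cR^M_i$, we have $\ \max_i\|D_i\|_r\lesssim(\sqrt\epsilon+\rho_n)^\zeta$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(iv)] If $\Delta_n=O(n^{-1/2})$, the profile $(\pi^*_{\alpha(i)},c^*_{\alpha(i)})_{i\le n}$ satisfies $n^{-1}\lesssim\cR_i\lesssim n^{-1}$ for all $i$ and all large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose $\Delta_n\to0$. Since the $D_i$ are bounded, (i) and (iii) show that a sequence of profiles in $(\cA^p_M)^n$ has vanishing Nash error if and only if $\max_i\E D_i\to0$.

The exponents in (i) and (ii) are optimal. Take $M\ge M_0+1$ and add a constant $\eta\in[\rho_n,1]$ to every $\pi^*_k$. Then $D_i=\eta\sqrt T$, and the Nash error is $O(\eta^2)$ by (i). By (ii) it is at least a multiple of $\eta^2$ once $\eta/\rho_n$ is large.
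\end{remark}

We prepare the proof with three lemmas. Below, $\Theta$ or $\Theta_i$ denotes a random variable that may change from line to line. Each of its moments is bounded uniformly in $n$, in $i$ and in the controls from $\cA^p_M$. The exponential formula for wealth gives $\sup_t(X^i_t+1/X^i_t)\le\Theta_i$. By convexity, $\sup_t\ov Z^n_t+\ov X^n_T+1/\ov X^n_T\le\Theta$.

Suppose two controls of agent $i$ in $\cA^p_M$ are at distance $D$ in $L^2(dt)$. Put $D'=D+\sup_t|\int_0^t(\pi-\tilde\pi)dW^i|$. The exponential formula and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{stab}
\sup_t|\log X_t-\log\widetilde X_t|\lesssim D',\qquad \|D'\|_s\lesssim\|D\|_s\quad(1\le s<\infty).
\end{equation}
Consequently, for any fixed exponent, the corresponding powers of $X$ and $\widetilde X$ differ by at most $\Theta D'$.

\begin{lemma}\label{lem:lln}
Fix a profile in $(\cA^p_M)^n$ and a progressively measurable process $\hat c$ with values in $[0,M_0]^K$. Let $\hat u=(\hat y,\hat z)$ solve $d\hat u=B(t,\hat u,\hat c)dt$ from $u_0$. Let $\hat D_i$ be the $L^2(dt)$ distance between $(\pi^i,c^i)$ and $(\pi^*_{\alpha(i)},\hat c_{\alpha(i)})$, and put
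\[
\hat\cE=\sup_t|\ov Z^n_t-\hat z_t|+|\log\ov X^n_T-\log\mathsf X(\hat u_T)| .
\]
Then $\|\hat\cE\|_s\lesssim\nn{\hat D}_{s'}+\rho_n$ whenever $1\le s<s'<\infty$.
\end{lemma}

\begin{proof}
Let $\hat X^i$ be the wealth under $(\pi^*_{\alpha(i)},\hat c_{\alpha(i)})$, given by \eqref{wealth}. By \eqref{stab},
\[
\int_0^T|c^iX^i-\hat c_{\alpha(i)}\hat X^i|\,dt+|\log X^i_T-\log\hat X^i_T|\le\Theta_i\hat D_i' .
\]
By the inequalities of Jensen and H\"older, the average of the right side has $L^s$ norm at most $\nn{\Theta\hat D'}_s\lesssim\nn{\hat D}_{s'}$. Next,
\[
\frac1n\sum_i\hat c_{\alpha(i)}\hat X^i_t-\sum_kF_ke^{b_kt}\hat c_k\hat y_k=\sum_k\hat c_k\hat y_k\Big(\frac1n\sum_{\alpha(i)=k}e^{g_kt+\gamma_k\lambda_kW^i_t}-F_ke^{b_kt}\Big).
\]
The factors $\hat c_k\hat y_k$ are bounded. Each bracket has $L^s$ norm $O(\rho_n)$, uniformly in $t$, by independence and the Marcinkiewicz--Zygmund inequality. Integrating the habit equations now bounds the first term of $\hat\cE$. For the second term,
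\[
\frac1n\sum_i\log\hat X^i_T-\log\mathsf X(\hat u_T)=\sum_k(F^n_k-F_k)\big(\log\hat y_k(T)+g_kT\big)+\frac1n\sum_i\gamma_i\lambda_iW^i_T,
\]
which is also $O(\rho_n)$ in $L^s$.
\end{proof}

We now attach one deviation per class to a given profile in $(\cA^p_M)^n$. The deviation adapts consumption to the actual random benchmarks but does not hedge them. Let
\[
x_-=x_0\exp\big(-1-T\max_k(\mu_kM+\tfrac12\sigma_k^2M^2+M)\big),
\]
and let $\check X$ be the projection of $\ov X^n_T$ onto $[x_-,x_+]$. If $\check X\ne\ov X^n_T$, then $|\frac1n\sum_i\int_0^T\sigma_i\pi^idW^i|>1$. This martingale has quadratic variation $O(1/n)$, so the event has probability exponentially small in $n$.

Consider the equations
\begin{equation}\label{BSDE}
G_k(t)=\E_t\Big[\check X^{-q_k}+\int_t^Tf_k(\ov Z^n_s,G(s))\,ds\Big],\qquad k=1,\dots,K .
\end{equation}
The function $f_k$ is positive and Lipschitz on $\{z\ge\underline z,\ G_k\ge x_+^{-q_k}\}$, and there $f_k\lesssim1+G_k$. Picard iteration therefore gives a c\`adl\`ag solution with $x_+^{-q_k}\le G_k\lesssim1$. Set
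\[
\hat c_k=\mathsf c_k(\ov Z^n,G)\in(0,M_0],
\]
and define $\hat u,\hat X^i,\hat D_i,\hat\cE$ as in Lemma \ref{lem:lln}.

Write the martingale part of $G_k$ as $\sum_{j=1}^n\int\Gamma^{k,j}dW^j$ plus a martingale orthogonal to $W^1,\dots,W^n$. The hedging motive of agent $i$ is measured by
\[
\Upsilon_i=\Big(\int_0^T|\Gamma^{\alpha(i),i}_t|^2dt\Big)^{1/2}.
\]
For agent $i$, omitting the class index, define
\begin{gather*}
Q(\pi,c)=\frac{1-p}2\sigma^2G(\pi-\pi^*)^2+(\ov Z^n)^{-q}\Big(\frac{\hat c^p-c^p}p+\hat c^{p-1}(c-\hat c)\Big),\\
\cL_i=\E\int_0^T(X^i)^pQ(\pi^i,c^i)\,dt .
\end{gather*}
Each $\cL_i$ is finite and nonnegative. Put $\ov\cL=\frac1n\sum_i\cL_i$ and $\varpi=\ov\cL^{1/2}+\rho_n$.

\begin{lemma}\label{lem:loss}
For $1\le s<2$ and $\zeta_1\in(0,1)$,
\begin{equation}\label{key}
\|\hat D_i\|_s\lesssim\cL_i^{1/2},\qquad \cL_i\lesssim\cR^M_i+\frac1n+\cL_i^{\zeta_1/2}\|\Upsilon_i\|_2 .
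\end{equation}
\end{lemma}

\begin{proof}
On $(0,M]$ the second derivative of $c^p/p$ is at most $-(1-p)M^{p-2}$. Since $G$ is bounded below, $\hat D_i^2\le\Theta\int_0^T(X^i)^pQ(\pi^i,c^i)dt$. H\"older's inequality gives the first bound.

Let $\check J(\pi,c)$ be the payoff of agent $i$ with the benchmarks frozen at $(\ov Z^n,\check X)$. A deviation within $\cA^p_M$ changes $\ov Z^n$ and $\log\ov X^n_T$ by at most $\Theta/n$. The effect of the truncation on the payoff is exponentially small, by the Cauchy--Schwarz inequality. Hence $\check J$ differs from her true payoff by $O(1/n)$, uniformly on $\cA^p_M$.

The drift of $GX^p/p+\frac1p\int_0^\cdot(cX)^p(\ov Z^n)^{-q}dt$ is $X^p$ times
\[
G\Big(\mu\pi-\frac{1-p}2\sigma^2\pi^2\Big)+\Big(\frac{c^p}p(\ov Z^n)^{-q}-Gc\Big)-\frac fp+\sigma\pi\Gamma^{\alpha(i),i}.
\]
The first term has maximum $(1-p)aG/p$, attained at $\pi^*$. The second has maximum $(1-p)\hat cG/p$, attained at $\hat c$. These maxima add up to $f/p$. The stochastic integrals are martingales, since $G$ and its martingale part are bounded and $\sup_tX_t\le\Theta$. Therefore
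\[
\check J(\pi,c)=\frac{x_0^p}p\E G(0)-\E\int_0^TX^pQ(\pi,c)\,dt+\sigma\E\int_0^TX^p\pi\,\Gamma^{\alpha(i),i}dt .
\]
Compare $(\pi^i,c^i)$ with $(\pi^*,\hat c)\in\cA^p_M$, for which $Q=0$. We get
\[
\cL_i\le\cR^M_i+O(n^{-1})+\sigma\E\int_0^T\big((X^i)^p\pi^i-(\hat X^i)^p\pi^*\big)\Gamma^{\alpha(i),i}dt .
\]
Choose $1\le s_1<2<s_2$ with $s_1/s_2=\zeta_1$. By \eqref{stab}, the last term is at most $\E[\Theta\hat D'_i\Upsilon_i]\lesssim\|\hat D_i\|_{s_2}\|\Upsilon_i\|_2$. Since $\hat D_i$ is bounded, $\|\hat D_i\|_{s_2}\lesssim\|\hat D_i\|_{s_1}^{\zeta_1}\lesssim\cL_i^{\zeta_1/2}$.
\end{proof}

\begin{lemma}\label{lem:rigid}
For $1<s<2$ and $\zeta_2\in(\frac12,1)$,
\begin{equation}\label{rigid}
\|\cE\|_s+\Big\|\sup_t|\hat c(t)-c^*(t)|\Big\|_s\lesssim\varpi,\qquad \sum_{i=1}^n\|\Upsilon_i\|_2^2\lesssim\varpi^{2\zeta_2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cE^\sharp=\sup_t\E_t\hat\cE\ge\hat\cE$. For $s<s'<2$, Lemma \ref{lem:loss} and Jensen's inequality give $\nn{\hat D}_{s'}\lesssim\ov\cL^{1/2}$. Lemma \ref{lem:lln} and Doob's inequality then give
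\begin{equation}\label{sharp}
\|\cE^\sharp\|_s\lesssim\varpi\qquad(1<s<2).
\end{equation}

Because $\hat c$ and $c^*$ take values in $[0,M_0]^K$, both $\hat u$ and $u^*$ stay in a fixed compact box in $(0,\infty)^{K+1}$. For $u$ in this box and $t\in[0,T]$, the function $\cG$ is bounded away from zero and has bounded derivatives. The process $U_t=\cG(t,\hat u_t)$ has absolutely continuous paths. By \eqref{PDE},
\[
\dot U=-f(\hat z,U)+D_u\cG\,\big[B(t,\hat u,\hat c)-B(t,\hat u,\mathsf c(\hat z,U))\big],
\]
and
\begin{equation}\label{cdiff}
|\hat c-\mathsf c(\hat z,U)|\lesssim\hat\cE+|G-U| .
\end{equation}
Since $\mathsf X(\hat u_T)\in[x_-,x_+]$, we also have $|G(T)-U_T|\lesssim\hat\cE$. Comparing with \eqref{BSDE}, we find
\[
|G(t)-U_t|\lesssim\E_t\Big[\hat\cE+\int_t^T|G(t')-U_{t'}|\,dt'\Big].
\]
Iterating this inequality gives $|G(t)-U_t|\lesssim\E_t\hat\cE\le\cE^\sharp$.

By \eqref{cdiff}, $\hat u$ thus solves the equation $\dot u=B(t,u,\mathsf c(z,\cG(t,u)))$ up to an error $O(\cE^\sharp)$. This equation is Lipschitz on the box, and $u^*$ solves it exactly from the same initial point. Gronwall's inequality gives $\sup_t|\hat u_t-u^*_t|\lesssim\cE^\sharp$. Since $G^*(t)=\cG(t,u^*_t)$, it follows that
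\[
\cE+\sup_t|G-G^*|+\sup_t|\hat c-c^*|\lesssim\cE^\sharp .
\]
With \eqref{sharp}, this proves the first bound.

For the second, put $\Xi_k=G_k(T)+\int_0^Tf_k(\ov Z^n,G)\,dt$. This variable is bounded, and $G^*_k(0)=G^*_k(T)+\int_0^Tf_k(\ov Z,G^*)\,dt$. Hence $|\Xi_k-G^*_k(0)|\lesssim\min(1,\cE^\sharp)$. The Brownian motions are orthogonal, so
\[
\sum_i\|\Upsilon_i\|_2^2\le\sum_k\sum_j\E\int_0^T|\Gamma^{k,j}|^2dt\le\sum_k\E|\Xi_k-G^*_k(0)|^2\lesssim\E(\cE^\sharp)^{2\zeta_2}.
\]
Now apply \eqref{sharp} with $s=2\zeta_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pow}]
We begin with the converse statements, where we may assume $r>1$.

(ii) Take $\zeta_1=\frac14$ in \eqref{key} and $\zeta_2=\frac34$ in \eqref{rigid}. The Cauchy--Schwarz and Jensen inequalities give
\[
\frac1n\sum_i\cL_i^{1/8}\|\Upsilon_i\|_2\le\ov\cL^{1/8}\Big(\frac1n\sum_i\|\Upsilon_i\|_2^2\Big)^{1/2}\lesssim\varpi^{1/4}n^{-1/2}\varpi^{3/4}\le\rho_n\varpi .
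\]
Averaging \eqref{key} therefore yields $\varpi^2\lesssim\bar\epsilon+\rho_n^2+\rho_n\varpi$, and so
\begin{equation}\label{closed}
\varpi\lesssim\sqrt{\bar\epsilon}+\rho_n .
\end{equation}
Since $D_i\le\hat D_i+\sqrt T\sup_t|\hat c-c^*|$, the claim follows from \eqref{key} and \eqref{rigid}.

(iii) Put $d=\sqrt\epsilon+\rho_n$. As $D_i$ is bounded, we may assume $d\le1$. Take $\zeta_1=\zeta_2\in(\frac12,1)$. By \eqref{key}, \eqref{rigid} and \eqref{closed}, we have $\cL_i\lesssim d^2+\cL_i^{\zeta_1/2}d^{\zeta_1}$. Hence
\[
\|D_i\|_r\lesssim\cL_i^{1/2}+d\lesssim d^{\zeta_1/(2-\zeta_1)} .
\]
The exponent exceeds $\zeta$ when $\zeta_1$ is close to one.

(i) Fix $i$ and omit the class index. Let $(\pi',c')\in\cA^p$ be any deviation, with wealth $X'$. After the deviation, the average habit is at least
\[
Z^-_t=\ov Z^n_t-\frac1n(Z^i_t-z_0e^{-\delta t})\ge\underline z .
\]
By the weighted arithmetic--geometric mean inequality, $p$ times the terminal utility is
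\[
(\ov X^n_T)^{-q}(X'_T)^{p(1-\theta/n)}(X^i_T)^{p\theta/n}\le(\ov X^n_T)^{-q}\Big((X'_T)^p+\frac\theta n(X^i_T)^p\Big).
\]
Let $J^-$ be the payoff with the benchmarks frozen at $(Z^-,\ov X^n_T)$. The true payoff of the deviation is thus at most $J^-(\pi',c')+O(1/n)$. The true payoff of $(\pi^i,c^i)$ is $J^-(\pi^i,c^i)+O(1/n)$. Neither error term depends on the deviation.

Let $\xi_t=\exp(-\lambda W^i_t-\lambda^2t/2)$. Let $X^*$ and $C^*$ be the wealth and consumption of agent $i$ under $(\pi^*,c^*)$, and let $L$ be the constant from the proof of Proposition \ref{prop:pow}. Since $a+g=\gamma\lambda^2/2$, we have $C^*=L\xi^{-\gamma}\ov Z^{-\kappa}$ and $X^*_T=L\xi_T^{-\gamma}\ov X_T^{-\kappa}$. With $P=L^{p-1}\xi$ this reads
\begin{equation}\label{marg}
(C^*_t)^{p-1}\ov Z_t^{-q}=P_t,\qquad (X^*_T)^{p-1}\ov X_T^{-q}=P_T .
\end{equation}
For any admissible control, $\xi X+\int_0^\cdot\xi C\,dt$ is a nonnegative local martingale. Hence $\E[\xi_TX_T+\int_0^T\xi C\,dt]\le x_0$, with equality for bounded controls.

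For $x\ge0$ and $w>0$ define
\[
\Phi(x,w)=\sup_{x'\ge0}\Big(\frac{wx'^p}p-x'\Big)-\Big(\frac{wx^p}p-x\Big)=\frac{1-p}pw^\gamma-\frac{wx^p}p+x .
\]
The budget relations and \eqref{marg} show that $J^-(\pi',c')-J^-(\pi^i,c^i)$ is at most
\begin{equation}\label{gap}
\E\Big[\int_0^TP_tC^*_t\,\Phi\Big(\frac{C^i_t}{C^*_t},\Big(\frac{\ov Z_t}{Z^-_t}\Big)^q\Big)dt+P_TX^*_T\,\Phi\Big(\frac{X^i_T}{X^*_T},\Big(\frac{\ov X_T}{\ov X^n_T}\Big)^q\Big)\Big].
\end{equation}
The function $\Phi$ and its gradient vanish at $(1,1)$, and $\Phi\lesssim w^\gamma+x$ everywhere. Therefore
\[
\Phi(x,w)\lesssim(1+w)^\gamma\big(|x-1|^2+|w-1|^2\big).
\]
The function $c^*$ is bounded away from zero. By \eqref{stab}, the quantity \eqref{gap} is then at most $\E[\Theta((D_i')^2+\cE^2+n^{-2})]$. Choose $s\in(2,m)$. Lemma \ref{lem:lln}, applied with $c^*$ in the role of $\hat c$, gives $\|\cE\|_s\lesssim\nn D_m+\rho_n$. H\"older's inequality completes the proof of (i).

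(iv) The upper bound is (i) with $D=0$. For the lower bound, fix $i$ and a small $h>0$. Put $t_0=T-2h$, $t_1=T-h$ and
\[
\mathcal N=\frac1n\sum_{j\ne i}\gamma_j\lambda_j(W^j_{t_1}-W^j_{t_0}),\qquad \varsigma=\operatorname{sign}\mathcal N .
\]
Let $\mathcal J(\eta)$ be the payoff of agent $i$ under $(\pi^*,c^*+\eta\varsigma1_{(t_1,T]})$. For $|\eta|\le\frac12\min_tc^*(t)$, the first two $\eta$-derivatives of the integrands are bounded by $\Theta$. Hence $|\mathcal J''|\lesssim1$, and
\[
\mathcal J'(0)=\E\Big[\varsigma\int_{t_1}^T(C^*_t)^p\Big(\frac1{c^*(t)}-(t-t_1)\Big)(\ov Z^n_t)^{-q}dt-h\varsigma(X^*_T)^p(\ov X^n_T)^{-q}\Big]+O(n^{-1}).
\]
Expand to first order in $\ov Z^n_t-\ov Z_t$ and $\log\ov X^n_T-\log\ov X_T$. By Lemma \ref{lem:lln}, the remainder contributes at most $\E[\Theta\cE^2]=O(n^{-1})$. The sign $\varsigma$ is centered and independent of $W^i$. So only the linear terms coming from agents $j\ne i$ survive, and their expectations factorize.

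We have $\E[\varsigma\log\ov X^n_T]=\E|\mathcal N|\gtrsim\sqrt{h/n}$. Since $\varsigma$ is also independent of $\mathcal F_{t_0}$,
\[
|\E[\varsigma\ov Z^n_t]|\le\|\ov Z^n_t-\E_{t_0}\ov Z^n_t\|_2\lesssim h\sqrt{h/n},\qquad t\in[t_1,T].
\]
Thus $\mathcal J'(0)\ge(c_1h-c_2h^2)\sqrt{h/n}-O(n^{-1})$, where $c_1,c_2>0$ do not depend on $h$ or $n$. Fix $h<\min(c_1/c_2,T/2)$. Then $\mathcal J'(0)\gtrsim n^{-1/2}$ for large $n$. Taking $\eta$ to be a small multiple of $n^{-1/2}$ gives $\mathcal J(\eta)-\mathcal J(0)\gtrsim n^{-1}$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec5}

Under exponential utility, the $n$-agent game with an external habit can be solved exactly, also with common noise. Its mean field limit is obtained by setting the weight of a single agent to zero. Under power utility with independent stocks and finitely many types, the mean field equilibrium is unique, and a uniformly bounded profile is an approximate equilibrium precisely when it is close to the mean field strategies.

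Several questions are not settled here. We do not know whether the power game has an exact Nash equilibrium with finite payoffs. The proof of Theorem \ref{thm:pow}(ii) uses the orthogonality of the stocks and the bound on the strategies, so common noise and unbounded profiles need other arguments. In the exponential game, we have not treated equilibria with unbounded portfolios, closed-loop equilibria, or the constraint $C\ge0$ raised by \citet{LZh24}.

\appendix
\section{Proof of Lemma \ref{lem:foc}(b)}

Constants in this appendix may depend on $n$ and on the equilibrium. Put $N^i=-\beta_i\log V^i$ and $|\varrho|=\max_i|\varrho^i|$. Call a random variable $\xi$ sub-exponential if $\E e^{a|\xi|}<\infty$ for some $a>0$.

\emph{Step 1: $\sup_t|\varrho_t|$ is sub-exponential.} Doob's maximal inequality for $V^i$ shows that $\Xi=\max_i\sup_t(N^i_t)^-$ is sub-exponential. So is $\sup_t|I^i_t|$, because $\Pi^i$ is bounded. By Lemma \ref{lem:foc}(a),
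\begin{equation}\label{app}
C^i=\theta_i\ov Z+N^i-\beta_i\log w_i,\qquad d\ov Z=\delta\big(\ov N-\av{\beta\log w}-(1-\vartheta)\ov Z\big)dt .
\end{equation}
Hence $\ov Z$ and $\ov C$ are bounded below by $-c(1+\Xi)$. Since $N^i_T=X^i_T-\theta_i\ov X_T$,
\[
\ov N_T=(1-\vartheta)\Big(\ov X_0+\ov I_T-\int_0^T\ov C\,dt\Big)\le c(1+\Xi+|\ov I_T|).
\]
Now $-\Xi\le N^i_T\le n\ov N_T+n\Xi$, so $N^i_T$ is sub-exponential. Jensen's inequality gives $N^i_t\le\E_tN^i_T$. By Doob's inequality, $\sup_t|N^i_t|$ is sub-exponential. Equation \eqref{app} and the wealth equation pass this property to the suprema of $|\ov Z|$, $|X^i|$ and $|Y^i|$, and hence to that of $|\varrho|$.

\emph{Step 2: $\varrho$ is bounded.} Suppose that $\varrho_{t_1}$ is bounded for some $t_1\in(0,T]$. This holds for $t_1=T$. For $t\in[(t_1-h)^+,t_1]$ put $U_t=\sup_{t\le s\le t_1}|\varrho_s|$. The martingale property of $V^i$ gives
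\[
e^{-\varrho^i_t/\beta_i}=\E_t\,e^{-\xi/\beta_i},\qquad \xi=\varrho^i_{t_1}+Y^i_{t_1}-Y^i_t .
\]
By Jensen's inequality, $e^{|\varrho^i_t|/\beta_i}\le\E_te^{|\xi|/\beta_i}$. By \eqref{yeta} and Lemma \ref{lem:foc}(a),
\[
|\xi|\le c+c_1hU_t+\Big|\int_t^{t_1}\eta^i\cdot dW\Big|,
\]
where $\eta^i$ is bounded and $c_1$ depends on neither $t_1$ nor $h$. Let $a=2/\min_i\beta_i$. H\"older's inequality with exponent $a\beta_i\ge2$ yields
\begin{equation}\label{app2}
e^{a|\varrho_t|}\le c_2\,\E_te^{ac_1hU_t}.
\end{equation}

By Step 1 we can fix $h>0$, independently of $t_1$, such that $c_1h\le\frac12$ and $\E\exp(2ac_1h\sup_{[0,T]}|\varrho|)<\infty$. Apply \eqref{app2} at each $s\in[t,t_1]$, and use $U_s\le U_t$ and right-continuity. Doob's conditional $L^2$ inequality gives
\[
\E_te^{2aU_t}\le4c_2^2\,\E_te^{2ac_1hU_t}\le4c_2^2\big(\E_te^{2aU_t}\big)^{1/2}.
\]
The middle term is finite a.s., so $e^{2a|\varrho_t|}\le\E_te^{2aU_t}\le16c_2^4$. Thus $\varrho$ is bounded on $[(t_1-h)^+,t_1]$. Finitely many such steps cover $[0,T]$. \qed

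\end{document}
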